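\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\fd}{f^{\setminus i}}
\newcommand{\done}{\hfill$\square$\bigskip}

\begin{document}

\begin{frontmatter}

\title{Averaging Replaces Martingales:\\
A Short Proof of the Generalization Bound for Structure Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun et al.\ bound the generalization risk of a structured predictor in terms of
its structure complexity and the strength of structure regularization. Their
proof, like the standard proof for stable algorithms, rests on McDiarmid's
inequality. We show that no concentration inequality for functions of many
variables is needed. The generalization gap is already an average with one term
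per training sample. We estimate each term under an exponential weight, varying
only its own sample, and the average of these estimates is a differential
inequality for the moment generating function of the gap. The complete proof
quotes only the Cauchy--Schwarz and Markov inequalities. It gives the original
constants at every confidence level. In fact it gives a sharper bound, whose
deviation term is linear rather than quadratic in the structure complexity.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Structure regularization limits the range of the dependencies that a structured
predictor can use in training. In the model analyzed by Sun et
al.~\cite{Sun17}, following Sun~\cite{Sun14}, each of $m$ training samples of
size $n$ is cut into $\alpha$ mini-samples, and a convex loss with an $L_2$
penalty of strength $\lambda$ is minimized. Their main result
\cite[Theorem~9]{Sun17} says that, with probability at least $1-\delta$, the
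generalization risk $R$ and the empirical risk $R_e$ of the minimizer $f$ satisfy
\begin{equation}\label{eq:orig}
R(f)\le R_e(f)+2\beta+\big((4m-2)\beta+\gamma\big)\sqrt{\frac{\ln\delta^{-1}}{2m}},
\qquad
\beta=\frac{d\tau^2\rho^2v^2n^2}{m\lambda\alpha}.
\end{equation}
Here $\gamma$ bounds the loss, and $d,\tau,\rho,v$ are constants of the model,
defined in Section~\ref{sec:set}.

The simplest earlier proof that we know of for such a bound is the argument of
Bousquet and Elisseeff~\cite{BE02}, with stability derived from strong convexity
as in~\cite{SSSS09,SB14}. After proving stability, it bounds the mean of the gap
$R(f)-R_e(f)$, checks that the gap has bounded differences, and invokes
McDiarmid's inequality~\cite{McD89}. Most of the probabilistic work lies behind
that citation. The gap is decomposed into martingale increments, their
conditional ranges are bounded, and Hoeffding's lemma is applied to them one
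after another.

A general function of $m$ variables has to be decomposed in some such way. The
gap does not, because it is defined as an average of $m$ terms. We work with
those terms directly. This yields two contributions:
\begin{itemize}
\item For the proof, we derive (\ref{eq:orig}) from first principles, under the
original hypotheses and with the original constants. The passage from one sample
to $m$ samples is a plain average, and a single inequality controls both the
mean and the tail.
\item For the bound, the same argument replaces the factor $(4m-2)\beta+\gamma$
by its geometric mean with $\gamma$. This is the order of magnitude found by
Feldman and Vondr\'ak~\cite{FV18}, now with constants small enough to contain
(\ref{eq:orig}).
\end{itemize}

Section~\ref{sec:method} explains the method, and Section~\ref{sec:theory}
states the results. Section~\ref{sec:comp} compares the proofs,
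Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:con}
concludes. All proofs are written out in \ref{app}.

\section{Reweighting and Averaging}\label{sec:method}

Let $U_i$ be the average loss of $f$ on the $i$'th training sample. The gap is
\[
\Phi=R(f)-R_e(f)=\frac1m\sum_{i=1}^m\big(R(f)-U_i\big).
\]
Since all the terms depend on $f$, the moment generating function
$M(t)=\E e^{t\Phi}$ does not factor into a product. Its derivative, however,
splits into a sum:
\begin{equation}\label{eq:split}
M'(t)=\frac1m\sum_{i=1}^m\E\big[\big(R(f)-U_i\big)e^{t\Phi}\big].
\end{equation}

To estimate the $i$'th summand, we freeze every sample except the $i$'th. By
stability, $R(f)$ is then close to the mean of $U_i$, and the weight $e^{t\Phi}$
is close to constant. A nearly constant weight cannot move the mean of a bounded
variable very far. So each summand is at most a small multiple of $M(t)$, and
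therefore so is $M'(t)$. The next section makes this precise.

\section{Theoretical Analysis: Structure Complexity vs.\ Generalization Gap}
\label{sec:theory}

We recall the model (Section~\ref{sec:set}), state its stability
(Section~\ref{sec:stab}), and then state the risk bound (Section~\ref{sec:risk}).

\subsection{Problem Settings}\label{sec:set}

A sample $\pmb z=(\pmb x,\pmb y)$ has $n$ positions. Position $k$ carries a
feature vector $\pmb x_{(k)}\in\mathbb R^d$ and a tag $\pmb y_{(k)}$. The
training set $S=(\pmb z_1,\dots,\pmb z_m)$ consists of independent draws from a
distribution $D$. Each sample $\pmb z$ is cut into $\alpha$ mini-samples
$\pmb z^{(1)},\dots,\pmb z^{(\alpha)}$ of size $n/\alpha$, where
$1\le\alpha\le n$.

The predictors form a real inner product space $\mathcal F$, or a convex subset
of one, with norm $\|\cdot\|_2$. A predictor $g$ gives position $k$ a real score
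$g(\pmb x,k)$ and incurs the point-wise loss
$\ell_\tau(g,\pmb z,k)=c_\tau(g(\pmb x,k),\pmb y_{(k)})\ge0$. We write the
average loss on a sample, before and after cutting, as
\[
\bar\ell(g,\pmb z)=\frac1n\sum_{k=1}^n\ell_\tau(g,\pmb z,k),
\qquad
h(g,\pmb z)=\frac1n\sum_{j=1}^{\alpha}\sum_{k=1}^{n/\alpha}
\ell_\tau(g,\pmb z^{(j)},k).
\]
Both risks are measured on full samples:
\[
R(g)=\E_{\pmb z\sim D}\,\bar\ell(g,\pmb z),
\qquad
R_e(g)=\frac1m\sum_{i=1}^m\bar\ell(g,\pmb z_i).
\]

\begin{definition}[Structure regularized learning]
For $\lambda>0$, let $f$ and $\fd$ be the respective minimizers over
$\mathcal F$ of
\[
J(g)=\frac1m\sum_{j=1}^m h(g,\pmb z_j)+\frac\lambda2\|g\|_2^2
\qquad\text{and}\qquad
J^{\setminus i}(g)=J(g)-\frac1m h(g,\pmb z_i).
\]
\end{definition}

These are the objectives $R_{\alpha,\lambda}$ and
$R_{\alpha,\lambda}^{\setminus i}$ of~\cite{Sun17}. As in that paper, we take
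for granted that the minimizers exist and that all quantities are measurable.
Note that $\fd$ does not depend on $\pmb z_i$. The hypotheses, for every $S$,
$i$ and $k$, are as follows.
\begin{enumerate}
\item[(H1)] The loss $\ell_\tau(g,\pmb z,k)$ is convex in $g$.
\item[(H2)] The cost satisfies $|c_\tau(a,y)-c_\tau(a',y)|\le\tau|a-a'|$.
\item[(H3)] The scores are $\rho$-admissible: on samples and mini-samples,
\[
|f(\pmb x,k)-\fd(\pmb x,k)|\le\rho\,\|f-\fd\|_2\,\|\pmb x\|_2 .
\]
\item[(H4)] Feature values are bounded by $v$ in absolute value, so an input of
size $n'$ has $\|\pmb x\|_2\le n'v\sqrt d$.
\item[(H5)] On every sample, $\ell_\tau(f,\pmb z,k)\le\gamma$.
\end{enumerate}
The norm in (H4) is $\|\pmb x\|_2=\|\sum_k\pmb x_{(k)}\|_2$, as in~\cite{Sun17}.
The feature bound is printed there without an absolute value, but it is used in
the form above. The original theorem also assumes a differentiable loss, which
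we do not need.

\subsection{Stability of the Minimizer}\label{sec:stab}

The structure of the samples enters only through the following estimate, whose
proof is the standard strong convexity argument.

\begin{lemma}[Stability vs.\ structure regularization]\label{lem:stab}
Assume (H1)--(H4), and let $\beta$ be as in (\ref{eq:orig}). For every $S$,
every $i$ and every sample $\pmb z$,
\[
|\bar\ell(f,\pmb z)-\bar\ell(\fd,\pmb z)|\le\beta .
\]
\end{lemma}

See \ref{app} for the proof.

\subsection{Bounding the Generalization Risk}\label{sec:risk}

Our only probabilistic tool says how far an exponential weight can move a mean.

\begin{lemma}[Mean vs.\ reweighted mean]\label{lem:tilt}
Let the random variables $U$ and $V$ take values in intervals of lengths $a$ and
$b$. For every $t\ge0$,
\[
\E\big[(\E U-U)\,e^{tV}\big]\le\frac{tab}{4}\,\E e^{tV}.
\]
\end{lemma}

Applying this lemma to each summand of (\ref{eq:split}) gives the main result.

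\begin{theorem}[Generalization vs.\ structure regularization]\label{thm:main}
Assume (H1)--(H5), and put
\[
\beta=\frac{d\tau^2\rho^2v^2n^2}{m\lambda\alpha},
\qquad K=(4m-2)\beta+\gamma .
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$,
\begin{equation}\label{eq:new}
R(f)\le R_e(f)+2\beta+\sqrt{\gamma K}\,\sqrt{\frac{\ln\delta^{-1}}{2m}} .
\end{equation}
In particular, since $\sqrt{\gamma K}\le K$, the bound (\ref{eq:orig}) holds.
\end{theorem}

Both statements are proved in \ref{app}.

The last term of (\ref{eq:new}) is at most
\[
\gamma\sqrt{\frac{\ln\delta^{-1}}{2m}}
+\tau\rho v\,n\sqrt{\frac{2d\gamma\ln\delta^{-1}}{\lambda\alpha m}} .
\]
With the other parameters fixed, it grows linearly in $n$, while the last term
of (\ref{eq:orig}) grows quadratically. The two regularization strengths still
act through their product $\lambda\alpha$.

The proof of Theorem~\ref{thm:main} uses only the conclusion of
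Lemma~\ref{lem:stab} and the range $[0,\gamma]$ of the loss. Hence
(\ref{eq:new}) holds for every algorithm with these two properties. This also
covers the general stability bound \cite[Theorem~8]{Sun17}.

\section{Comparison of the Proofs}\label{sec:comp}

Table~\ref{tab} compares our proof with the streamlined classical proof
described in the introduction, both traced back to first principles. The proof
in~\cite{Sun17} has all the classical steps, and in addition uses Bregman
divergences and conversions among three notions of stability.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.25\linewidth}|p{0.36\linewidth}|p{0.27\linewidth}}
\hline
Step & Classical proof & This paper\\
\hline
Stability & strong convexity & the same\\
Effect of one sample & range at most $K/m$ & the same\\
Mean of the gap & separate sample exchange & the case $t=0$ of (\ref{eq:ode})\\
One-variable estimate & Hoeffding's lemma & Lemma~\ref{lem:tilt}\\
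From one sample to $m$ & Doob martingale, conditional ranges of its increments,
iterated conditioning & average over $i$\\
Tail bound & Markov's inequality & the same\\
\hline
Resulting factor & $K$ & $\sqrt{\gamma K}$\\
\hline
\end{tabular}
\caption{The steps of the two proofs. The last three classical steps are
usually quoted together as McDiarmid's inequality.}\label{tab}
\end{table}

The usual proof of Hoeffding's lemma bounds a reweighted variance and integrates
twice. We bound a reweighted covariance, integrate once, average over $i$, and
integrate again. Thus the calculation that the classical proof spends on a single
variable here handles the whole training set, and the martingale layer
disappears. The saving is in the total argument: a proof that quotes McDiarmid's
inequality is short on the page too, but it relies on that layer and reaches only
the weaker bound.

\section{Related Work}\label{sec:related}

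The bound (\ref{eq:orig}) is due to Sun~\cite{Sun14} and Sun et
al.~\cite{Sun17}, who adapt the stability analysis of Bousquet and
Elisseeff~\cite{BE02}. Lemma~\ref{lem:stab} is the loss estimate of
\cite[Corollary~7]{Sun17}. We reprove it by the argument of Shalev-Shwartz et
al.~\cite{SSSS09}; see also \cite[Chapter~13]{SB14}. The two comparisons with
$\fd$ that open the proof of Theorem~\ref{thm:main} also go back to~\cite{BE02}.

The closest earlier result is that of Feldman and Vondr\'ak~\cite{FV18}. For
$\gamma=1$, their theorem bounds the gap by $8\sqrt{(4\beta+1/m)\ln(8/\delta)}$,
so the order of (\ref{eq:new}) is theirs. They draw many independent training
sets, select one with weights exponential in its gap, and use the differential
privacy of the selection. Our weight $e^{t\Phi}$ plays the role of that
selection on a single training set. In~\cite{FV19} they report other derivations
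of this order, including one by Weinberger and Rakhlin that passes from a second
moment bound to the moment generating function. We have not seen those
derivations.

Rates with a better dependence on $\beta$ were obtained in~\cite{FV19,BKZ20},
and Nguyen-Cung and Nguyen~\cite{NN26} reach the order
$\beta\ln(e/\delta)+\gamma\sqrt{\ln(e/\delta)/m}$. These proofs are considerably
longer. Moreover, the bounds stated in \cite{FV18,FV19,BKZ20,NN26} do not give
the constants of (\ref{eq:orig}), which becomes exactly Hoeffding's bound as
$\beta\to0$.

On the side of technique, we take from Chatterjee's version of Stein's
method~\cite{Cha07} the idea of bounding $M'(t)$ by a multiple of $M(t)$ through
changes in one coordinate. Used with range bounds alone, his symmetrized estimate
gives $1/2$ in place of the $1/4$ in Lemma~\ref{lem:tilt}, which is not enough
for (\ref{eq:orig}) when $\beta$ is small. We obtain $1/4$ by following the
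textbook proof of Hoeffding's lemma \cite[Lemma~2.2]{BLM13}, with Gr\"uss's
classical covariance bound in place of the variance bound. Maurer~\cite{Mau12}
also reweights one coordinate at a time, and combines the coordinates by
subadditivity of entropy. What we add is the observation that, for the gap of a
stable algorithm, Lemma~\ref{lem:tilt} and the average (\ref{eq:split}) suffice,
with no loss in the constants.

\section{Conclusions}\label{sec:con}

We have proved the generalization bound for structure regularization from strong
convexity and one elementary fact about reweighted means. Because the gap is an
average over the training samples, the estimates for single samples can simply be
averaged. The argument needs no martingale, and it sharpens the original bound.

\appendix

\section{Proofs}\label{app}

\noindent\textbf{Proof of Lemma~\ref{lem:stab}}

For $g\in\mathcal F$ and $0<s<1$, the minimality of $f$, (H1), and expansion of
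the squared norm give
\[
J(f)\le J\big((1-s)f+sg\big)
\le(1-s)J(f)+sJ(g)-\frac\lambda2s(1-s)\|g-f\|_2^2 .
\]
Subtracting $J(f)$, dividing by $s$ and letting $s\to0$, we get
$J(g)-J(f)\ge\frac\lambda2\|g-f\|_2^2$. The same holds for $J^{\setminus i}$ and
its minimizer $\fd$.

Put $r=\|f-\fd\|_2$ and $L=\tau\rho vn\sqrt d$. By (H2)--(H4), replacing $f$ by
$\fd$ changes a point-wise loss by at most $Lr$ on a sample, and by at most
$Lr/\alpha$ on a mini-sample. The averages $\bar\ell$ and $h$ inherit these
respective bounds. Therefore
\[
\lambda r^2\le J(\fd)-J(f)+J^{\setminus i}(f)-J^{\setminus i}(\fd)
=\frac{h(\fd,\pmb z_i)-h(f,\pmb z_i)}{m}\le\frac{Lr}{m\alpha}.
\]
So $r\le L/(m\lambda\alpha)$, and $\bar\ell$ changes by at most
$Lr\le L^2/(m\lambda\alpha)=\beta$. \done

\noindent\textbf{Proof of Lemma~\ref{lem:tilt}}

Let $\langle W\rangle_s=\E[We^{sV}]/\E e^{sV}$ denote expectation under the law
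reweighted by $e^{sV}$. Since $U$ and $V$ are bounded, we may differentiate under
the expectation:
\[
\frac{d}{ds}\langle U\rangle_s
=\langle UV\rangle_s-\langle U\rangle_s\langle V\rangle_s .
\]
Under the reweighted law, $U$ and $V$ have standard deviations at most $a/2$ and
$b/2$, because they stay within these distances of the midpoints of their
intervals. By the Cauchy--Schwarz inequality, the covariance above is at least
$-ab/4$. Integrating over $[0,t]$ gives $\E U-\langle U\rangle_t\le tab/4$. Now
multiply by $\E e^{tV}$. \done

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

Let $U_i=\bar\ell(f,\pmb z_i)\in[0,\gamma]$ and
$\Phi=R(f)-R_e(f)\in[-\gamma,\gamma]$. If $\gamma=0$ there is nothing to prove,
so assume $\gamma>0$.

Fix $i$ and all the samples other than $\pmb z_i$, and write $\E_i$ for
expectation over $\pmb z_i$. Then $\fd$ is fixed. For every value of $\pmb z_i$,
Lemma~\ref{lem:stab} gives
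\begin{equation}\label{eq:center}
R(f)\le R(\fd)+\beta=\E_i\,\bar\ell(\fd,\pmb z_i)+\beta\le\E_iU_i+2\beta .
\end{equation}
By the same lemma, the quantity
\[
\Phi+\frac{U_i}{m}=R(f)-\frac1m\sum_{j\ne i}\bar\ell(f,\pmb z_j)
\]
is within $(2m-1)\beta/m$ of the constant obtained by putting $\fd$ in place of
$f$ on the right. Hence, as $\pmb z_i$ varies, $\Phi$ stays in an interval of
length $\big((4m-2)\beta+\gamma\big)/m=K/m$. Combining (\ref{eq:center}) with
Lemma~\ref{lem:tilt} for $U=U_i$ and $V=\Phi$, we get for $t\ge0$
\[
\E_i\big[\big(R(f)-U_i\big)e^{t\Phi}\big]
\le\Big(2\beta+\frac{t\gamma K}{4m}\Big)\,\E_ie^{t\Phi}.
\]

Take the expectation over the other samples, and average over $i$. Since
$\frac1m\sum_i(R(f)-U_i)=\Phi$, the function $M(t)=\E e^{t\Phi}$ satisfies
\begin{equation}\label{eq:ode}
M'(t)=\E\big[\Phi e^{t\Phi}\big]\le\Big(2\beta+\frac{t\gamma K}{4m}\Big)M(t).
\end{equation}
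As $M(0)=1$, it follows that $\ln M(t)\le2\beta t+t^2\gamma K/(8m)$. For
$\epsilon>0$, Markov's inequality with $t=4m\epsilon/(\gamma K)$ gives
\[
\mathbb P(\Phi>2\beta+\epsilon)\le e^{-t(2\beta+\epsilon)}M(t)
\le\exp\Big(-\frac{2m\epsilon^2}{\gamma K}\Big).
\]
The choice $\epsilon=\sqrt{\gamma K\ln\delta^{-1}/(2m)}$ proves (\ref{eq:new}).
Finally, $\gamma\le K$, so (\ref{eq:new}) implies (\ref{eq:orig}). \done

\end{document}
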